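\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Yes}{\textit{Yes}}
\newcommand{\No}{\textit{No}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\win}{\mathit{win}}
\newcommand{\ewin}{\mathit{ewin}}

\title{A Short Proof that Gap-free Binary Mechanisms\\ Are Elected Dictatorships}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A collective decision-making mechanism is gap-free if, however it ends, some agent could have prevented the outcome on her own. For mechanisms with two outcomes, Naumov and Tao proved that gap-freeness is equivalent to elected dictatorship under perfect information, and that it lies strictly between two forms of elected dictatorship under imperfect information.

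The paper gives a shorter proof of these results. The equivalence comes from a single induction that does not involve knowledge. The two inclusions for imperfect information need just one more fact: an agent who knows how to force an outcome can force it.
\end{abstract}

\section{Introduction}

Loans, job offers, and medical treatments are often approved by several people and programs acting together. When such a decision is questioned, it may turn out that no participant could have changed it alone. This situation is known as a {\em responsibility gap} or void \citep{bh11}. The design of procedures that keep individuals accountable has recently been proposed as a branch of mechanism design \citep{n26}.

\citet{nt25} determined the price of closing the gap for \Yes/\No\ decisions. Under perfect information, a mechanism has no gap exactly when every run that reaches an outcome passes through a point where one agent can force either outcome. They call such a mechanism an elected dictatorship. They obtain this theorem as a special case of two inclusions for mechanisms with imperfect information.

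In this paper, we work in the opposite direction and start with perfect information. The idea is as follows. Take the first moment at which some agent can force some outcome, say \Yes, and let her play for it. While she does so, no other agent can become able to force \No. If there is no gap, somebody must become able to. So she herself does, and by switching at that point she forces \No. Thus, she was a dictator from the first moment.

Lemma~\ref{key} and Lemma~\ref{first} make this argument precise. They give the equivalence (Theorem~\ref{main}) and also the harder of the two inclusions (Theorem~\ref{upper}). All notions of mechanism, responsibility, and dictatorship below are those of \citet{nt25}, but none of their results is assumed. A comparison with their proof and with other work follows Theorem~\ref{main}.

\section{Decision-making Mechanisms}

Consider a journal whose editor $E$ either rejects a submission at once or sends it to a referee $R$, whose verdict is final. This procedure is a tree. At the root $u_1$, the editor moves either to a leaf $v_1$ labelled \No\ or to a node $u_2$. At $u_2$, the referee moves either to a leaf $v_2$ labelled \No\ or to a leaf $v_3$ labelled \Yes. The general definition also lets several agents act at the same node.

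\begin{definition}\label{mechanism}
A {\bf\em mechanism} consists of
\begin{enumerate}
\item a rooted directed tree, whose non-leaf nodes are called decision nodes,
\item a set $\A$ of agents,
\item a nonempty set $\Delta^a_v$ of actions for each agent $a$ and each decision node $v$,
\item for each decision node $v$, a function $\tau_v$ that sends each action profile $\delta\in\prod_{a\in\A}\Delta^a_v$ to a child of $v$,
\item an outcome $\ell(v)\in\{\Yes,\No\}$ for each leaf $v$.
\end{enumerate}
\end{definition}

We write $\overline{o}$ for the outcome different from $o$. A {\em path} is a finite nonempty sequence of nodes in which each node after the first is a child of its predecessor. The nodes that can follow $v$ when agent $a$ plays action $d$ form the set
\[
\Next^a_d(v)=\{\tau_v(\delta)\mid \delta_a=d\}.
\]

We make no finiteness assumptions. In particular, the tree may have infinite branches, which \citet{nt25} exclude. Such a branch has no outcome, and neither gap-freeness nor elected dictatorship will require anything of it.

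\section{Counterfactual Responsibility}

If the referee rejects the submission, then she is answerable for the rejection, because she could have accepted it. This is an instance of the principle of alternative possibilities, formulated and disputed by \citet{f69}. In multi-step settings, the principle is expressed through strategies \citep{y19,bfm21,s24}. The set $\win_a(o)$ defined next consists of the nodes at which agent $a$ {\em can force} outcome $o$.

\begin{definition}\label{win}
The set $\win_a(o)$ is the least set $S$ of nodes such that
\begin{enumerate}
\item $S$ contains all leaves labelled $o$,
\item $S$ contains each decision node $v$ with $\Next^a_d(v)\subseteq S$ for some $d\in\Delta^a_v$.
\end{enumerate}
\end{definition}

A node that neither item requires could be deleted from $S$ without violating the items. Hence, the least set has no such nodes:
\begin{align}
&\text{a leaf $v$ is in $\win_a(o)$ iff $\ell(v)=o$},\label{leaf}\\
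&\text{a decision node $v$ is in $\win_a(o)$ iff $\Next^a_d(v)\subseteq\win_a(o)$ for some $d\in\Delta^a_v$}.\label{step}
\end{align}

\begin{definition}\label{responsible}
Agent $a$ is {\bf\em responsible} at a leaf $w$ if the path from the root to $w$ has a decision node in $\win_a(\overline{\ell(w)})$. A mechanism is {\bf\em gap-free} if every leaf has a responsible agent.
\end{definition}

The journal mechanism is not gap-free. Nobody can force \Yes\ at $u_1$, so nobody is responsible at $v_1$.

\section{Elected Dictatorship}

Suppose that the editor is also allowed to accept a submission at once. The gap disappears, but now the editor can force either outcome at the root.

\begin{definition}\label{dictator}
Agent $a$ is a {\bf\em dictator} at a decision node $v$ if $v\in\win_a(\Yes)\cap\win_a(\No)$. A mechanism is an {\bf\em elected dictatorship} if every root-to-leaf path has a node with a dictator.
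\end{definition}

To show that a gap cannot be closed without dictators, we keep track of the agents who can prevent an outcome $o$ at a node $v$:
\[
P_o(v)=\{b\in\A\mid v\in\win_b(\overline{o})\}.
\]
Call a path {\em $o$-blameless} if it ends at a leaf labelled $o$ and $P_o(u)=\varnothing$ for each of its nodes $u$. For instance, the path $u_1,v_1$ of the original journal mechanism is \No-blameless.

\begin{lemma}\label{key}
If $v\in\win_a(o)$, then $P_o(v)=\{a\}$ or an $o$-blameless path starts at $v$.
\end{lemma}
\begin{proof}
Let $S$ be the set of all nodes that satisfy the conclusion. Under either alternative,
\begin{equation}\label{only a}
P_o(u)\subseteq\{a\}\quad\text{for each } u\in S.
\end{equation}
To prove that $\win_a(o)\subseteq S$, it suffices to check the two items of Definition~\ref{win} for $S$. Item~1 holds because, by statement~\eqref{leaf}, a leaf labelled $o$ is an $o$-blameless path by itself.

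For item~2, let $\Next^a_d(v)\subseteq S$. Suppose that $P_o(v)$ contains an agent $b\ne a$. By statement~\eqref{step}, this agent has an action $e$ with $\Next^b_e(v)\subseteq\win_b(\overline{o})$. A profile in which $a$ plays $d$ and $b$ plays $e$ then leads to a node $u\in S$ with $b\in P_o(u)$, contrary to statement~\eqref{only a}. Thus, $P_o(v)$ is $\{a\}$ or $\varnothing$.

In the first case, $v\in S$. In the second, $v\notin\win_a(\overline{o})$, so statement~\eqref{step} gives a node $u\in\Next^a_d(v)$ with $a\notin P_o(u)$. Since $u\in S$, an $o$-blameless path starts at $u$. Putting $v$ in front of this path shows that $v\in S$.
\end{proof}

The next lemma is stated for arbitrary subsets $K_a(o)$ of the sets $\win_a(o)$. This does not lengthen the proof, and it lets us use the lemma again under imperfect information.

\begin{lemma}\label{first}
Let $K_a(o)\subseteq\win_a(o)$ for each agent $a$ and each outcome $o$. Suppose that, for each leaf $w$, the path from the root to $w$ meets $K_b(\overline{\ell(w)})$ for some agent $b$. Then every root-to-leaf path has a decision node in $K_a(o)\cap\win_a(\overline{o})$ for some agent $a$ and outcome $o$.
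\end{lemma}
\begin{proof}
By the assumption, any given root-to-leaf path meets at least one of the sets $K_a(o)$. Let $v$ be its first node that lies in any of them, and fix $a$ and $o$ with $v\in K_a(o)$.

If $v\notin\win_a(\overline{o})$, then Lemma~\ref{key} gives an $o$-blameless path from $v$ to a leaf $w$. The path from the root to $w$ misses every set $K_b(\overline{o})$: before $v$ by the choice of $v$, and from $v$ on because $K_b(\overline{o})\subseteq\win_b(\overline{o})$. As $\ell(w)=o$, this contradicts the assumption. Hence, $v\in\win_a(\overline{o})$. Since also $v\in\win_a(o)$, node $v$ is not a leaf by statement~\eqref{leaf}.
\end{proof}

\begin{theorem}[Naumov and Tao]\label{main}
A mechanism with two outcomes, as in Definition~\ref{mechanism}, is gap-free exactly when it is an elected dictatorship.
\end{theorem}
\begin{proof}
If the mechanism is gap-free, apply Lemma~\ref{first} with $K_a(o)=\win_a(o)$. Conversely, a dictator on the path from the root to a leaf $w$ can force $\overline{\ell(w)}$ and is therefore responsible at $w$.
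\end{proof}

The only earlier proof of this theorem known to us is that of \citet{nt25}. It first establishes Theorem~\ref{upper} below by means of seven lemmas (numbered 1, 4, and 7--11 in the arXiv version). These include two inductions on the height of a node and a repeated descent to a leaf. Two further claims then transfer the result to perfect information. We owe three ideas to that proof: different agents cannot force opposite outcomes (their Lemma~8), a node where an agent can force only one outcome has a child with the same property (their Lemma~11, in an epistemic form), and one should look at the earliest node where anything can be forced (their proof of Theorem~3).

The saving has two sources. First, the conclusion of Lemma~\ref{key} is strong enough to serve as its own induction hypothesis. It excludes the other agents and builds the path in the same step, so neither heights nor a termination argument are needed. Second, the original descent takes place inside an epistemic winning set and requires lemmas about the structure of such sets. Our path is built from the sets $\win_a(o)$ alone, which makes those lemmas and the transfer unnecessary.

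Combining the actions of two agents into one profile is the usual argument for superadditivity of coalitional power \citep{p02}. For turn-based mechanisms, \citet[Lemma~8]{mn26} also extend a path backwards without adding responsible agents, with the different aim of redistributing control. Dictatorship has been derived from other conditions on responsibility as well: from the absence of both voids and fragmentation in a different model \citep{bh18}, and from the absence of shared responsibility in finite turn-based mechanisms \citep{nt25diff}.

\section{Mechanisms with Imperfect Information}\label{imperfect section}

Suppose that agent $A$ hides a coin in hand $0$ or hand $1$, and agent $B$ either names a hand or concedes. Formally, action $i\in\{0,1\}$ of $A$ leads from the root to a node $s_i$. There, $B$ has actions $0$, $1$, and $2$ (concede). Action $i$ leads to a leaf labelled \Yes, and the other two lead to a leaf labelled \No. At each decision node, the agent who is not moving has a single idle action. What this description omits is that $B$ cannot tell $s_0$ from $s_1$.

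\begin{definition}\label{imperfect}
A {\bf\em mechanism with imperfect information} is a mechanism together with an equivalence relation $\sim_a$ on decision nodes for each agent $a$, such that $\Delta^a_u=\Delta^a_v$ whenever $u\sim_a v$.
\end{definition}

Let $N$ be the coin mechanism in which $s_0\sim_B s_1$ is the only equivalence between distinct nodes. It is a retelling of the mechanism of the same name in \citep{nt25}. The sets $\win_a(o)$ do not depend on the relations $\sim_a$, so Lemma~\ref{key} and Lemma~\ref{first} remain available.

\section{Epistemic Responsibility}

In mechanism $N$, agent $B$ can force \Yes\ at $s_0$, but he does not know which action does so. The set $\ewin_a(o)$ describes the nodes at which agent $a$ {\em knows how} to force $o$.

\begin{definition}\label{ewin}
The set $\ewin_a(o)$ is the least set $S$ of nodes such that
\begin{enumerate}
\item $S$ contains all leaves labelled $o$,
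\item $S$ contains each decision node $v$ that has an action $d\in\Delta^a_v$ with $\Next^a_d(u)\subseteq S$ for all $u\sim_a v$,
\item $S$ contains each decision node $v$ with $\Next^a_d(v)\subseteq S$ for all $d\in\Delta^a_v$.
\end{enumerate}
\end{definition}

The following inclusion, Lemma~1 of \citet{nt25}, is all that our theorems need to know about these sets.

\begin{lemma}\label{sound}
$\ewin_a(o)\subseteq\win_a(o)$.
\end{lemma}
\begin{proof}
The conditions in items~2 and~3 of Definition~\ref{ewin} each imply that $\Next^a_d(v)\subseteq S$ for some $d$, because $v\sim_a v$ and $\Delta^a_v\neq\varnothing$. Thus, $S=\win_a(o)$ satisfies all three items, and so it contains the least set that does.
\end{proof}

\begin{definition}\label{eresponsible}
Agent $a$ is {\bf\em epistemically responsible} at a leaf $w$ if the path from the root to $w$ has a decision node in $\ewin_a(\overline{\ell(w)})$. A mechanism with imperfect information is {\bf\em epistemic-gap-free} if every leaf has an epistemically responsible agent.
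\end{definition}

\section{Elected Epistemic Dictatorship}

The stronger epistemic form of dictatorship asks the dictator to know how to obtain each outcome.

\begin{definition}\label{edictator}
Agent $a$ is an {\bf\em epistemic dictator} at a node $v$ if $v\in\ewin_a(\Yes)\cap\ewin_a(\No)$. In an {\bf\em elected epistemic dictatorship}, every root-to-leaf path has a node with an epistemic dictator.
\end{definition}

\begin{theorem}[Naumov and Tao]\label{lower}
If a two-outcome mechanism with imperfect information is an elected epistemic dictatorship, then it is epistemic-gap-free.
\end{theorem}
\begin{proof}
Let $a$ be an epistemic dictator at a node $v$ on the path from the root to a leaf $w$. Then $v\in\ewin_a(\overline{\ell(w)})$, and $v$ is a decision node by Lemma~\ref{sound} and statement~\eqref{leaf}. Hence, $a$ is epistemically responsible at $w$.
\end{proof}

The converse fails for the mechanism $M$ in Table~\ref{M table}, which is adapted from the counterexample of \citet{nt25}.

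\begin{table}[ht]
\centering
\begin{tabular}{clcc}
\toprule
Node & Condition & Next node if it holds & Otherwise\\
\midrule
$r$ (root) & $A$ plays $0$ & $p$ & $q$\\
$p$ & $B$ plays $0$ & $x$ & $y$\\
$q$ & $C$ plays $0$ & $p'$ & \Yes\\
$p'$ & always holds & \No & --\\
$x$ & $B$ plays $0$ & \No & \Yes\\
$y$ & $A$ and $C$ both play $0$ & \No & \Yes\\
\bottomrule
\end{tabular}
\caption{Mechanism $M$. Agents $A$, $B$, and $C$ have actions $0$ and $1$ at every decision node. Each entry \Yes\ or \No\ is a separate leaf. The only equivalence between distinct nodes is $p\sim_B p'$.}\label{M table}
\end{table}

\begin{lemma}\label{M lemma}
Mechanism $M$ is epistemic-gap-free, but it is not an elected epistemic dictatorship. {\em [proof in Appendix~\ref{examples}]}
\end{lemma}

\section{Elected Semi-epistemic Dictatorship}

In the weaker form, the dictator can force both outcomes but needs to know how for only one of them.

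\begin{definition}\label{sdictator}
Agent $a$ is a {\bf\em semi-epistemic dictator} at a node $v$ if $v\in\ewin_a(o)\cap\win_a(\overline{o})$ for some outcome $o$. In an {\bf\em elected semi-epistemic dictatorship}, every root-to-leaf path has a node with a semi-epistemic dictator.
\end{definition}

\begin{theorem}[Naumov and Tao]\label{upper}
If a two-outcome mechanism with imperfect information is epistemic-gap-free, then it is an elected semi-epistemic dictatorship.
\end{theorem}
\begin{proof}
By Lemma~\ref{sound}, we may apply Lemma~\ref{first} with $K_a(o)=\ewin_a(o)$.
\end{proof}

This inclusion is also strict, as the mechanism from Section~\ref{imperfect section} shows.

\begin{lemma}\label{N lemma}
Mechanism $N$ is an elected semi-epistemic dictatorship, but it is not epistemic-gap-free. {\em [proof in Appendix~\ref{examples}]}
\end{lemma}

\section{Conclusion}

For binary decisions, the link between gaps and dictators comes down to one alternative. If an agent can force an outcome, then either she alone can also prevent it, or it can be reached without anybody ever being able to prevent it. Applying this at the first node where an outcome can be forced gives the characterisation of Naumov and Tao.

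Knowledge enters the argument only through Lemma~\ref{sound}. Consequently, Theorem~\ref{lower} and Theorem~\ref{upper} hold, with the same proofs, when the sets $\ewin_a(o)$ are replaced by any other subsets of the sets $\win_a(o)$. \citet{nt25} noted such independence for Theorem~\ref{lower}; Lemma~\ref{first} extends it to Theorem~\ref{upper}. The restriction to two outcomes is used when preventing one outcome is identified with forcing the other. They showed by an example that it cannot be dropped.

\appendix

\begin{center}
\Large\sc Technical Appendix
\end{center}

\section{Proofs of Lemma~\ref{M lemma} and Lemma~\ref{N lemma}}\label{examples}

These two lemmas serve only to show that the inclusions are strict. By the deletion argument given after Definition~\ref{win}, a decision node lies in $\ewin_a(o)$ only if it meets the condition of item~2 or item~3 of Definition~\ref{ewin} with $S=\ewin_a(o)$. All item numbers below refer to Definition~\ref{ewin}.

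\begin{proof}[Proof of Lemma~\ref{M lemma}]
Agent $B$ is an epistemic dictator at $x$ by item~2. Also, $p'\in\ewin_C(\No)$ by item~3, so $C$ is an epistemic dictator at $q$ by item~2. This provides an epistemically responsible agent at the four leaves below $x$ and $q$. The other two leaves are the children of $y$. Action $1$ shows that $y\in\ewin_A(\Yes)$, so $A$ is epistemically responsible at the one labelled \No. Action $0$ of $B$ leads from $p$ to $x\in\ewin_B(\No)$ and from $p'$ to a leaf labelled \No. Hence, $p\in\ewin_B(\No)$, and $B$ is epistemically responsible at the one labelled \Yes. Therefore, $M$ is epistemic-gap-free.

Now consider a root-to-leaf path that starts with $r,p,y$. By statements~\eqref{leaf} and~\eqref{step}, the decision nodes in $\win_A(\Yes)$, $\win_B(\Yes)$, and $\win_C(\Yes)$ form the sets $\{y\}$, $\{x,p\}$, and $\{y,q\}$, respectively, and nobody can force \No\ at $y$. By Lemma~\ref{sound} and statement~\eqref{leaf}, the only possible epistemic dictator on the path is thus $B$ at $p$. However, $p\notin\ewin_B(\Yes)$. Item~2 fails because every action leads from $p'$ to a leaf labelled \No. Item~3 fails because action $1$ leads from $p$ to $y\notin\win_B(\Yes)$.
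\end{proof}

\begin{proof}[Proof of Lemma~\ref{N lemma}]
For each $i\in\{0,1\}$, action $2$ shows that $s_i\in\ewin_B(\No)$, and action $i$ shows that $s_i\in\win_B(\Yes)$. Every root-to-leaf path visits $s_0$ or $s_1$, so $N$ is an elected semi-epistemic dictatorship.

Agent $A$ cannot force \Yes\ at $s_i$, so $s_i\notin\ewin_A(\Yes)$ by Lemma~\ref{sound}. Also, $s_i\notin\ewin_B(\Yes)$. Item~2 fails because each action of $B$ leads to a leaf labelled \No\ from at least one of $s_0$ and $s_1$, and item~3 fails because of action $2$. Neither of these two sets contains a child of the root, so neither contains the root. Therefore, nobody is epistemically responsible at the leaves labelled \No.
\end{proof}

\end{document}
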